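# A Short Convergence Proof for Hom-PGD⁺ over Non-convex Ball-Homeomorphic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hom-PGD⁺, due to Liu, Liang and Chen, minimizes a smooth function over a set homeomorphic to a ball. It takes gradient steps in coordinates learned by an invertible neural network (INN) and restores feasibility by bisection. Its convergence theorem gives an $\epsilon+\mathcal O(\sqrt{L_H\epsilon_{\rm inn}})$-approximate KKT point in $\mathcal O(L_H\epsilon^{-2})$ iterations, where $\epsilon_{\rm inn}$ is the learning error and $L_H$ is the smoothness constant in the learned coordinates. We give a short proof that uses only calculus and the descent lemma. The key observation is that the shrinking factor found by the bisection already supplies a Lagrange multiplier. The same proof reduces the error term to $\mathcal O(\epsilon_{\rm inn})$, which is optimal for this algorithm, and yields exact feasibility and complementary slackness. We also weaken the condition on constraint gradients used in the original proof to one that is necessary for the theorem.

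## 1 Introduction

We consider smooth optimization over *ball-homeomorphic* sets, which need not be convex. Orthogonal projection onto such a set can be expensive. Hom-PGD⁺ (Liu et al., 2026) avoids it by learning coordinates in which the set is nearly a ball. Each infeasible gradient step is then pulled back toward the origin.

The only earlier convergence proof we know is that of Liu et al. (2026, Theorem 1 and Appendix E).¹ It treats the algorithm as inexact projected gradient descent (PGD) on the unit ball and has three stages. Lemma E.4 there bounds the gradient mapping of this auxiliary ball problem. Lemma E.3 turns that bound into approximate KKT conditions on the ball. Lemma E.5 carries the three KKT residuals to the constraints in exact coordinates, then in learned coordinates, and finally in the original ones. The first stage loses $\mathcal O(\epsilon_{\rm inn})$ in objective value per step, which causes the square root. The authors ask in their Sec. 6 whether it can be improved.

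Table 1: Two analyses of Hom-PGD⁺ with step-size $1/L_H$.

| Reference | Auxiliary problem | Source of the multiplier | KKT residuals to estimate | Error term | Iterations |
|---|---|---|---|---|---|
| Liu et al. (2026) | Minimization on the unit ball | Orthogonal projection | Three | $\mathcal O(\sqrt{L_H\epsilon_{\rm inn}})$ | $\mathcal O(L_H\epsilon^{-2})$ |
| Theorem 1 | None | The update itself | One (two vanish) | $\mathcal O(\epsilon_{\rm inn})$ | $\mathcal O(L_H\epsilon^{-2})$ |

This suggests a question: *can the bisection step be analyzed directly, without comparing it to an orthogonal projection?* We show that it can.

▷ In Sec. 4.1, we observe that the radial direction is almost normal to the learned feasible set.

▷ In Sec. 4.2, we deduce the convergence theorem from one descent inequality, with the optimal dependence on $\epsilon_{\rm inn}$.

The complete proof is Appendix B. Its outline is classical for PGD: sum the decreases, find a short step, and certify the endpoint of that step (see, e.g., Balashov et al., 2019, Sec. 3.1). Appendix A discusses related work.

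¹ Section, lemma and equation numbers for this work refer to its manuscript version.

## 2 Problem Statement

The problem is

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal K=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}.\tag{P}$$

Any input parameter of the problem is fixed and suppressed. Constraint $i$ is *active* at $x$ if $g_i(x)=0$. We use the Euclidean and operator norms, and write $\mathrm J$ for Jacobians and $\mathcal B$ for the closed unit ball.

**Assumption 1.** There is a homeomorphism $\psi:\mathbb R^n\to\mathbb R^n$ with $\psi(\mathcal B)=\mathcal K$.

## 3 Homeomorphic Optimization Approach

We recall the method of Liu et al. (2026). Let $\Phi:\mathbb R^n\to\mathbb R^n$ be an INN approximating $\psi$. It is required to be *valid*, meaning that $\Phi(0)\in\mathcal K$. Set

$$H=f\circ\Phi,\qquad\tilde{\mathcal B}=\Phi^{-1}(\mathcal K).$$

**Definition 3.1** (Bisected projection). For $y\in\tilde{\mathcal B}$, let $\mathrm{BP}(y)=y$. Otherwise, let $\mathrm{BP}(y)$ be any point of $\partial\tilde{\mathcal B}$ on the segment from $0$ to $y$.

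Such a point exists because $0\in\tilde{\mathcal B}$, and it lies in $\tilde{\mathcal B}$ because that set is closed. **Hom-PGD⁺** with step-size $\alpha$ is the iteration

$$z_{k+1}=\mathrm{BP}\big(z_k-\alpha\nabla H(z_k)\big),\qquad x_k=\Phi(z_k).\tag{1}$$

We take $z_0\in\tilde{\mathcal B}$. This loses no generality, since $z_1\in\tilde{\mathcal B}$ for every starting point.

## 4 Performance Analysis

**General Assumptions and Notations.** We work throughout under the following standing conditions of Liu et al. (2026).

- The functions $f$ and $g_i$ are Lipschitz and have Lipschitz gradients.
- The maps $\psi$ and $\Phi$ are bi-Lipschitz bijections with Lipschitz Jacobians. Their inverses are $1/\kappa$-Lipschitz and $1/l_\Phi$-Lipschitz, respectively, and $\mathrm J_\psi$ is $L_\psi$-Lipschitz.
- The gradient $\nabla H$ is $L_H$-Lipschitz, and $\|\nabla H\|\le G$.

**Assumption 2** (INN approximation error). For all $z$,²

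$$\|\Phi(z)-\psi(z)\|\le\epsilon_{\rm inn},\qquad\|\mathrm J_\Phi(z)-\mathrm J_\psi(z)\|\le\epsilon_{\rm inn}.$$

**Assumption 3** (Non-degeneracy). At each point of $\partial\mathcal K$, some active constraint has a nonzero gradient.

Assumption 3 does not appear in the statement of the original theorem, but the original proof uses a stronger condition. Equations (12)–(13) there, on which Lemma E.5 relies, assert that $\nabla(g_i\circ\psi)(w)=2w$ for *every* constraint active at a boundary point $\psi(w)$. This is presented as a consequence of the constraints being non-redundant. It is in fact a separate hypothesis, and Proposition 4.3 shows that the theorem fails whenever Assumption 3 does.

We measure the learning error by the rescaled quantity

$$\eta:=\frac1\kappa\Big(1+\frac{L_\psi}{\kappa}\Big)\epsilon_{\rm inn}.$$

² The proof uses these bounds only on the convex hull of $\tilde{\mathcal B}$. The original assumption also places $\tilde{\mathcal B}$ between the balls of radii $1\pm\epsilon_{\rm inn}$, which we do not need.

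### 4.1 Landscape Analysis

At a boundary point $u$ of the unit ball, the vector $u$ is the outward unit normal. This remains approximately true for $\tilde{\mathcal B}$. The proof is in Appendix B.1.

**Proposition 4.1.** *Let Assumptions 1–3 hold, and let $u\in\partial\tilde{\mathcal B}$. Then:*

*(i) $\|u\|\ge1-\eta$;*

*(ii) $\langle u,z-u\rangle\le2\eta\|z-u\|$ for every $z\in\tilde{\mathcal B}$;*

*(iii) $\|c\,\nabla(g_i\circ\Phi)(u)-u\|\le2\eta$ for some $c>0$ and some $i$ active at $\Phi(u)$.*

The error in (ii) is proportional to $\|z-u\|$, so it shrinks with the step. This is why no square root will appear.

### 4.2 Convergence Analysis

**Definition 4.2** (Approximate KKT point). We call $x$ an *$\epsilon$-approximate KKT point* of (P) if some $\lambda\in\mathbb R^m_{\ge0}$ satisfies

$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\le\epsilon,\qquad\|[g(x)]_+\|\le\epsilon,\qquad\sum_i|\lambda_ig_i(x)|\le\epsilon.$$

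Here $[g(x)]_+$ is the vector with entries $\max\{g_i(x),0\}$.

**Theorem 1** (Convergence of Hom-PGD⁺). *Let Assumptions 1–3 hold. Let $\alpha\in(0,1/L_H]$, $\epsilon>0$ and $\Delta=f(x_0)-\min_{\mathcal K}f$. Run (1) for*

$$N\ge\max\Big\{1,\ \frac{36\,\Delta}{\alpha\,l_\Phi^2\,\epsilon^2}\Big\}$$

*iterations, and choose $k<N$ minimizing $\|z_k-z_{k+1}\|$. Then $x=x_{k+1}$ lies in $\mathcal K$, and some $\lambda\in\mathbb R^m_{\ge0}$ satisfies*

$$\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\le\epsilon+\frac{27G\eta}{l_\Phi},\qquad\lambda_ig_i(x)=0\ \text{ for all }i.\tag{2}$$

*In particular, Hom-PGD⁺ finds an $\epsilon+\mathcal O(\sqrt{L_H\epsilon_{\rm inn}})$-approximate KKT point of (P) in $\mathcal O(L_H\epsilon^{-2})$ iterations.*

The proof is in Appendix B.2. The last sentence is the original theorem. As in the original proof, the guarantee concerns a selected iterate, and the constant in the iteration count contains the factor $1/(\alpha L_H)$. Neither $\epsilon$ nor $\epsilon_{\rm inn}$ has to be small.

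Bound (2) is linear in $\epsilon_{\rm inn}$, which answers the question of Liu et al. (2026, Sec. 6). The next result, proved in Appendix C.1, shows that both this dependence and Assumption 3 are sharp.

**Proposition 4.3.** *(i) Suppose Assumption 3 fails, and take $\Phi=\psi$. There are a linear objective and a feasible start for which no iterate is an $\epsilon$-approximate KKT point, for all sufficiently small $\epsilon$. This can occur with a single, non-redundant constraint.*

*(ii) For each $\delta\in(0,1)$ there is an instance satisfying Assumptions 1–3, with $\epsilon_{\rm inn}=\delta$ and all other constants independent of $\delta$, in which no iterate is an $\epsilon$-approximate KKT point for any $\epsilon<\delta$.*

### 4.3 Run-time Complexity

Theorem 1, like the original analysis, concerns the exact operator of Definition 3.1. An implementation stops the bisection after finitely many membership queries. Appendix C.2 shows that $\mathcal O(\log(1/\epsilon))$ queries per iteration suffice when the numbers $c$ in Proposition 4.1(iii) are bounded. Under Eq. (13) of Liu et al. (2026), they all equal $1/2$.

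## 5 Conclusion and Limitations

Reading the multiplier off the bisection gives a short proof of the convergence of Hom-PGD⁺, with the optimal dependence on the learning error. Two **limitations** of the original setting remain. (i) Smoothness of $\psi$ excludes sets with corners. (ii) The bound on the Jacobian error is assumed, and we do not show that training achieves it.

## A Related Work

**Reparameterization.** Liang et al. (2024) use bisection in INN coordinates to repair infeasible predictions. Liu et al. (2025) run PGD on a ball through an explicit homeomorphism onto a convex set. Mhammedi (2021) reduces online convex optimization to a ball using a membership oracle. The algorithm and error model studied here, and the use of the chain rule to transfer stationarity, are taken from Liu et al. (2026).

**Non-convex constrained optimization.** Pairing a sufficient decrease with a residual bound at the new iterate is a standard technique, formalized by Attouch et al. (2013). The argument closest to ours is that of Balashov et al. (2019, Sec. 3.1). They use orthogonal projections onto a proximally smooth set, with a step-size limited by the geometry of the set.

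**Inexact projection.** Proposition 4.1(ii) resembles the inner product condition of Barber & Ha (2017, Eq. (5)), who also study approximate projections. Their error term is quadratic in the distance between the points, while ours is linear with a small coefficient. Relative projection errors for convex sets are studied by Aguiar et al. (2021). The proof below uses none of these convergence results.

## B Convergence Analysis

### B.1 Proof of Proposition 4.1

The map $T=\psi^{-1}\circ\Phi$ is a $C^1$ diffeomorphism of $\mathbb R^n$ taking $\tilde{\mathcal B}$ onto $\mathcal B$. By Assumption 2,

$$\|T(z)-z\|\le\frac{\|\Phi(z)-\psi(z)\|}{\kappa}\le\frac{\epsilon_{\rm inn}}{\kappa}\le\eta,$$

$$\|\mathrm J_T(z)-I\|=\big\|\mathrm J_\psi(T(z))^{-1}\big[\mathrm J_\Phi(z)-\mathrm J_\psi(T(z))\big]\big\|\le\frac{\epsilon_{\rm inn}+L_\psi\epsilon_{\rm inn}/\kappa}{\kappa}=\eta.$$

Thus $w=T(u)$ is a unit vector within distance $\eta$ of $u$, which gives (i).

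For (ii), put $d=z-u$. Since $T-\mathrm{id}$ is $\eta$-Lipschitz, $\|T(z)-w-d\|\le\eta\|d\|$. Using $\|T(z)\|\le1=\|w\|$, we get

$$\langle u,d\rangle\le\langle w,d\rangle+\eta\|d\|\le\langle w,T(z)-w\rangle+2\eta\|d\|\le2\eta\|d\|.$$

For (iii), choose a constraint $i$ that is active and has nonzero gradient at $\Phi(u)=\psi(w)\in\partial\mathcal K$. Then $w$ maximizes $g_i\circ\psi$ over $\mathcal B$, so the nonzero vector $\nabla(g_i\circ\psi)(w)$ equals $w/c$ for some $c>0$. By the chain rule, $c\,\nabla(g_i\circ\Phi)(u)=\mathrm J_T(u)^\top w$. This vector is within $\eta$ of $w$, hence within $2\eta$ of $u$. ∎

### B.2 Proof of Theorem 1

All iterates are feasible, and $\|\mathrm J_\Phi^{-\top}\|\le1/l_\Phi$. Hence $\|\nabla f\|\le G/l_\Phi$, so if $\eta>1/9$, then (2) holds with $\lambda=0$. Assume $\eta\le1/9$, and set

$$s=9G\eta,\qquad\tau=l_\Phi\epsilon/3.$$

**The multiplier.** Consider any step $z\mapsto u$ of (1), and write $d=z-u$ and $r=\|d\|/\alpha$. The bisected projection either changes nothing or shrinks its argument to a boundary point, which is nonzero by Proposition 4.1(i). Therefore $z-\alpha\nabla H(z)=(1+\alpha\mu)u$ for some $\mu\ge0$. That is,

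$$\nabla H(z)+\mu u=d/\alpha,\qquad\text{where }\mu=0\text{ or }u\in\partial\tilde{\mathcal B}.\tag{3}$$

Taking norms and using Proposition 4.1(i) gives $\frac89\mu\le r+G$. Consequently,

$$2\eta\mu\le\frac{r+s}{4}.\tag{4}$$

**Some step is short.** The descent lemma (Nesterov, 2004, Lemma 1.2.3) states that $H(u)\le H(z)-\langle\nabla H(z),d\rangle+\frac{L_H}{2}\|d\|^2$. Combining it with $L_H\le1/\alpha$, (3), Proposition 4.1(ii) and (4) gives

$$H(z)-H(u)\ \ge\ \frac{\alpha r^2}{2}-\mu\langle u,d\rangle\ \ge\ \alpha r\Big(\frac r2-2\eta\mu\Big)\ \ge\ \frac{\alpha\,r(r-s)}{4}.\tag{5}$$

If all $N$ steps had $r>s+\tau$, summing (5) would give $\Delta>N\alpha\tau^2/4\ge\Delta$. So the shortest step has $r\le s+\tau$.

**Its endpoint is approximately KKT.** Take that step, and let $x=\Phi(u)$. If $\mu=0$, let $\lambda=0$. Otherwise take $i$ and $c$ from Proposition 4.1(iii), and let $\lambda_i=\mu c$ be the only nonzero multiplier. In both cases $\lambda_jg_j(x)=0$ for all $j$. By the chain rule, Proposition 4.1(iii), (3) and (4),

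$$\begin{aligned}
l_\Phi\Big\|\nabla f(x)+\sum_j\lambda_j\nabla g_j(x)\Big\|
&\le\Big\|\nabla H(u)+\sum_j\lambda_j\nabla(g_j\circ\Phi)(u)\Big\|\\
&\le\|\nabla H(u)-\nabla H(z)\|+\|\nabla H(z)+\mu u\|+2\eta\mu\\
&\le r+r+\frac{r+s}{4}\ \le\ 3(s+\tau).
\end{aligned}$$

Dividing by $l_\Phi$ proves (2).

For the last sentence of the theorem, the least admissible $N$ is $\mathcal O(L_H\epsilon^{-2})$ for fixed $\alpha L_H$. If $\epsilon_{\rm inn}\le L_H$, apply (2) with $\epsilon_{\rm inn}\le\sqrt{L_H\epsilon_{\rm inn}}$. Otherwise, $\lambda=0$ gives a residual of at most $G/l_\Phi\le\frac{G}{l_\Phi L_H}\sqrt{L_H\epsilon_{\rm inn}}$. ∎

## C Supplementary Results

The proof of Theorem 1 does not depend on this appendix.

### C.1 Proof of Proposition 4.3

(i) Suppose all active gradients vanish at $\bar x=\psi(w)$, where $\|w\|=1$. Put $a=\mathrm J_\psi(w)^{-\top}w\ne0$, $f(x)=-\langle a,x\rangle$ and $z_0=w$. Then $\nabla H(w)=-w$ and $\mathrm{BP}((1+\alpha)w)=w$, so $x_k=\bar x$ for all $k$.

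Because the active gradients vanish, there is a finite $M$ with $\|\nabla g_i(\bar x)\|\le M|g_i(\bar x)|$ for all $i$. If $\bar x$ is an $\epsilon$-approximate KKT point, then

$$\|a\|\le\epsilon+M\sum_i|\lambda_ig_i(\bar x)|\le(1+M)\epsilon.$$

This fails for small $\epsilon$, although $\epsilon_{\rm inn}=0$. An example with one constraint is $\psi=\mathrm{id}$ and $g_1(x)=\tanh^3(\|x\|^2-1)$.

(ii) In $\mathbb R^2$, take

$$g_1(x)=\tanh(\|x\|^2-1),\quad\psi=\mathrm{id},\quad\Phi(z)=z+\delta e_2,\quad z_0=e_1-\delta e_2,\quad f(x)=-\langle z_0,x\rangle.$$

The assumptions hold with $\epsilon_{\rm inn}=\delta$, $\kappa=l_\Phi=L_H=1$, $L_\psi=0$ and $G=\sqrt2$. The disc $\tilde{\mathcal B}=\mathcal B-\delta e_2$ has $0$ in its interior and $z_0$ on its boundary. Hence $\mathrm{BP}((1+\alpha)z_0)=z_0$, and $x_k=e_1$ for all $k$. For every $\lambda$,

$$\|\nabla f(e_1)+\lambda\nabla g_1(e_1)\|=\|(2\lambda-1)e_1+\delta e_2\|\ge\delta.\qquad∎$$

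### C.2 Finite Bisection

Keep the notation of Appendix B.2. Assume that $\epsilon\le1$ and that the numbers $c$ in Proposition 4.1(iii) are at most $\bar c$. As before, only the case $\eta\le1/9$ needs an argument.

A feasible trial point $y=z_k-\alpha\nabla H(z_k)$ is accepted. For an infeasible one, bisection maintains a subsegment of $[0,y]$ with one feasible and one infeasible endpoint, and returns the feasible endpoint as $z_{k+1}$. The subsegment always contains a point of $\partial\tilde{\mathcal B}$. Since $\|y\|\le1+\eta+\alpha G$, after $\mathcal O(\log(1/\epsilon))$ queries $z_{k+1}$ is within

$$\sigma=\frac{\alpha\tau^2}{8G}$$

of an exact bisected projection $u_k$ of $y$.

Put $r_k=\|z_k-u_k\|/\alpha$. Applying (5) to $z_k\mapsto u_k$ gives

$$H(z_k)-H(z_{k+1})\ge\frac{\alpha\,r_k(r_k-s)}{4}-\frac{\alpha\tau^2}{8}.$$

Summing as before shows that $r_k\le s+\tau$ for some $k<2N$. For this $k$, the point $\Phi(u_k)$ satisfies (2) with at most one nonzero multiplier, which is at most $\frac98\bar c\,(s+\tau+G)$.

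Moving from $\Phi(u_k)$ to the feasible point $x_{k+1}$ changes $\nabla f$, $\nabla g_i$ and $g_i$ by $\mathcal O(\sigma)=\mathcal O(\epsilon^2)$. Hence $x_{k+1}$ is an $\mathcal O(\epsilon+\epsilon_{\rm inn})$-approximate KKT point. ∎
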